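# Exact Entropy Decay Rates for Lévy-Driven SDEs through an Entropic Harris Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian bounds for heavy-tailed SDEs are driven by the relative entropy between the law of the weights and a Lévy–Ornstein–Uhlenbeck prior. We ask how fast the noise and a weight decay $\eta$ erase this entropy. For every non-degenerate Lévy noise with jumps that admits such a prior, we prove that the exact exponential rate is $\min(\eta\beta,\kappa)$. Here $\beta\in[0,1]$ is a growth index of the logarithmic tail of the prior, and $\kappa$ is the jump intensity in the least noisy direction. The proof rests on a new Harris-type theorem for relative entropy, which also covers training with Lipschitz losses. Stable noise gives no uniform contraction at any time horizon, and neither do some noises with all exponential moments finite. For isotropic noise with a Brownian part, we deduce time-uniform generalization bounds whenever $\beta>0$.

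## 1. Introduction

Let $S$ be a sample of $n$ i.i.d. data points, and let $G_S(w)$ be the population risk minus the empirical risk of $w\in\mathbb R^d$. We consider the dynamics
$$dW_t=-\nabla F(W_t)\,dt-\eta W_t\,dt+dL_t, \tag{1}$$
where $\eta>0$, $L$ is a Lévy process with Lévy measure $\nu$, and $F$ is typically a surrogate empirical risk $\widehat F_S$. We write $\rho_t$ for the law of $W_t$. The *prior* $\pi$ is the stationary law when $F=0$.

Dupuis and Şimşekli (2024) take $L=\sigma_1L^\alpha+\sqrt2\sigma_2B$, with $L^\alpha$ isotropic and $\alpha$-stable, and bound $G_S$ by differentiating $\mathrm{KL}(\rho_t\|\pi)$. The jumps dissipate this entropy through a *Bregman integral*. Their Appendix E observes that the past would be exponentially discounted in their bound if
$$\mathrm{Ent}_\pi(v)\le C\iint D\big(v(x),v(x+z)\big)\,\nu(dz)\,\pi(dx),\qquad D(a,b)=a\log\tfrac ab-a+b. \tag{2}$$
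The known inequality of Wu (2000) and Chafaï (2004) has the arguments of $D$ in the opposite order.

This raises a question about the noise itself: **which Lévy noises erase relative entropy exponentially fast, and at exactly what rate?**

**Related work.** For Brownian noise the rate is $2\eta$, by the inequality of Gross (1975). Inequalities of this type underlie the time-uniform bounds of Mou et al. (2018). Entropy methods for Lévy–Fokker–Planck equations go back to Biler and Karch (2003). Closest to our question, Gentil and Imbert (2008a,b) state exponential decay of $\Phi$-entropies for a class of noises that includes the stable ones. Section 5 explains why this statement cannot hold for $\Phi(x)=x\log x$.

Exponential convergence is known in total variation and in weighted Lebesgue spaces (J. Wang, 2012; Tristani, 2015), but these results do not bound the final entropy by a multiple of the initial one. Other functional inequalities for these semigroups are studied by Röckner and Wang (2003), Angiuli et al. (2021), and Angiuli and Ferrari (2026). Dupuis et al. (2025) avoid (2) by working with Rényi divergences and Poincaré inequalities. We know of no earlier formula for the rate.

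**Contributions.**

- For $F=0$ we find the exact rate, with no symmetry, density or small-jump assumption.
- For Lipschitz losses and jumps with a density component, the entropy contracts if and only if $\beta>0$. The rate is exactly $\eta\beta$ when the loss is convex and that component has infinite mass.
- We disprove (2) for stable noise. For isotropic noise with a Brownian part, we identify the largest possible discount rate in the PAC-Bayesian entropy bound.

The proofs are given in the Appendix.

## 2. Technical Background

### 2.1 Lévy-driven dynamics

Let $Q$ be the Gaussian covariance of $L$ and let $M=\sup|\nabla F|$. Variation of constants gives
$$|W_t-e^{-\eta t}W_0-Z_t|\le M/\eta,\qquad Z_t:=\int_0^te^{-\eta(t-u)}\,dL_u. \tag{3}$$
If $\int_{|z|>1}\log|z|\,d\nu<\infty$, then $Z_t$ converges in law to $\pi$, which is infinitely divisible with Lévy measure $\bar\nu(A)=\int_0^\infty\nu(e^{\eta u}A)\,du$ (Sato, 1999, Theorem 17.5).

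Let $P_t^F$ be the transition kernel of (1). Under the assumptions below it is Feller, and (3) gives tightness, so it has an invariant law. We fix one and call it $\pi_F$. Thus $\pi_0=\pi$.

### 2.2 Entropy contraction and PAC-Bayesian bounds

The contraction coefficient and the *entropy decay rate* are
$$c_F(t)=\sup_{0<\mathrm{KL}(\rho\|\pi_F)<\infty}\frac{\mathrm{KL}(\rho P_t^F\|\pi_F)}{\mathrm{KL}(\rho\|\pi_F)},\qquad \lambda_F=\lim_{t\to\infty}-\frac1t\log c_F(t).$$
The coefficient is submultiplicative and at most $1$. Hence the limit exists, and $\lambda_F=0$ if and only if $c_F(t)=1$ for all $t$.

Suppose the loss is $s^2$-subgaussian and integrable under a posterior $\rho_S$, and let $\pi'$ be a prior independent of $S$. Theorem 2.1 of Dupuis and Şimşekli (2024) gives, with probability at least $1-\zeta$,
$$\mathbb E_{\rho_S}[G_S]\le2s\sqrt{\frac{\mathrm{KL}(\rho_S\|\pi')+\log(3/\zeta)}{n}}. \tag{4}$$

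## 3. Main Assumptions

The following two assumptions hold throughout.

**Assumption 3.1.** We have $\nu\ne0$ and $\int_{|z|>1}\log|z|\,d\nu<\infty$. The support of $\nu$ and the range of $Q$ together span $\mathbb R^d$.

**Assumption 3.2.** The gradient $\nabla F$ is bounded and Lipschitz.

Our results involve three indices. Fix $r\ge1$ such that $\mathbb P(|Z_t|<r/2)\ge1/2$ for all $t$, and set
$$U(x)=-\log\pi(B(x,r))\in[0,\infty].$$
This is the entropy needed to place the weights near $x$.

**Definition 3.3.** The *log-tail index* $\beta$ is the supremum of all $b>0$ for which there is $C\ge1$ with
$$U(x/K)\le C\big(1+K^{-b}U(x)\big)\qquad\text{for all }x\in\mathbb R^d,\ K\ge C. \tag{5}$$
If there is no such $b$, then $\beta=0$. The *activity* and the *coupling rate* are
$$\kappa=\inf_{\theta\in\ker Q,\ |\theta|=1}\nu\{z:\theta\cdot z\ne0\},\qquad \gamma_F=\liminf_{t\to\infty}-\frac1t\log\sup_{|x-y|\le1}\mathrm{TV}\big(P^F_t(x,\cdot),P^F_t(y,\cdot)\big),$$
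with $\kappa=\infty$ when $Q$ is invertible.

We will see that $\beta$ does not depend on $r$, that $\beta\le1$, and that $\kappa>0$.

## 4. Entropy Decay via an Entropic Harris Theorem

### 4.1 Warm-up: stable noise

**Proposition 4.1.** Let $L=\sigma_1L^\alpha+\sqrt2\sigma_2B$, with $\alpha\in(0,2)$, $\sigma_1>0$ and $\sigma_2\ge0$. No constant makes (2) hold for all positive $v\in1+C_c^\infty(\mathbb R^d)$. This remains true if $C\int|\nabla v|^2/v\,d\pi$ is added on the right.

Informally, under a stable prior it costs only about $(d+\alpha)\eta t$ extra nats to multiply the weights by $e^{\eta t}$. That additive price offsets $t$ units of weight decay, however large the initial entropy.

### 4.2 General Lévy noise

Harris's theorem derives contraction from a Lyapunov function and a local coupling (Hairer and Mattingly, 2011). Our main tool plays a similar role for relative entropy. It requires neither reversibility nor a transition density.

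**Theorem 4.2 (Entropic Harris theorem).** Let $P$ be a Markov kernel on $\mathbb R^d$ with invariant law $\mu$. Let $\omega\ge1$ satisfy $A:=\int e^\omega d\mu<\infty$, and let $0<\varepsilon\le1/e$. Suppose that, for $\mu$-almost every $x$ and every $\tau\ge0$,
$$E_\tau(x):=\sup_B\big(P(x,B)-e^\tau\mu(B)\big)\le\varepsilon\Big(1+\frac{\omega(x)}{1+\tau}\Big). \tag{6}$$
Then, for a universal constant $C$ and every law $\rho$,
$$\mathrm{KL}(\rho P\|\mu)\le CA\,\varepsilon\log(1/\varepsilon)\,\mathrm{KL}(\rho\|\mu).$$

We verify (6) by splitting time differently for each level $\tau$. Weight decay first brings the process to a region of stationary mass at least $e^{-\tau}$, and the remaining time is spent on coupling. Using all levels together is what makes the exponent sharp.

**Theorem 4.3.** We have $\ \min(\eta\beta,\gamma_F)\le\lambda_F\le\eta\beta\le\eta$.

Estimating the coupling rate leads to the main result.

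**Theorem 4.4 (Exact rate).**

**(a)** For $F=0$,
$$\boxed{\lambda_0=\min(\eta\beta,\kappa).}$$
In particular, the entropy contracts at some time if and only if $\beta>0$.

**(b)** Suppose $\nu(dz)\ge g(z)\,dz$ for a continuous $g\ge0$ on $\mathbb R^d\setminus\{0\}$ that is not identically zero. Then, for every $F$, we have $\lambda_F>0$ if and only if $\beta>0$.

**(c)** If in addition $\int g=\infty$ and $F$ is convex, then $\lambda_F=\eta\beta$.

### 4.3 Time-uniform bounds

Suppose a model with law $\rho_0^S$, pre-trained on $S$, is fine-tuned by (1) on other data. We may then use $\pi_F$ as the prior in (4), and the entropy term is at most $c_F(T)\,\mathrm{KL}(\rho_0^S\|\pi_F)$. Theorem 4.4 gives its decay, including for pure-jump noise.

For training on $S$ itself, we have the following bound.

**Theorem 4.5.** Let $L$ be rotationally invariant, with $Q=2\sigma_2^2I$ and $\sigma_2>0$. For each $0<\lambda<\eta\beta$ there is a constant $C$, depending only on the noise, $\eta$ and $\lambda$, such that for all $F$, $\rho_0$ and $T$,
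$$\mathrm{KL}(\rho_T\|\pi)\le Ce^{-\lambda T}\,\mathrm{KL}(\rho_0\|\pi)+C\int_0^Te^{-\lambda(T-t)}\,\mathbb E|\nabla F(W_t)|^2\,dt. \tag{7}$$
No such constant exists for $\lambda>\eta\beta$.

Taking $F=\widehat F_S$ and inserting (7) into (4) gives a high-probability generalization bound that is uniform in time. The gradients are averaged under the law of the algorithm, whereas the discounted bounds proved by Dupuis and Şimşekli (2024) weight them by a squared density ratio.

## 5. Quantitative Analysis

**Computing the index.** For isotropic noise, $\beta$ can be read from $\nu$. Define
$$h(R)=\log(e+R)+\log^+\frac1{\nu(|z|>R)},\qquad H(R)=\min_{k\in\mathbb N,\,k\ge1}k\big(\log k+h(R/k)\big).$$
Thus $H(R)$ is the cost of travelling a distance $R$ with the best number of equal jumps.

**Proposition 5.1.** Let $L$ be rotationally invariant, with $\int_{|z|>1}|z|^p\,d\nu<\infty$ for some $p>0$. Then $1+U(x)\asymp H(|x|)$, and
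$$\beta=\sup\Big\{b\ge0:\ \inf_{K,R\ge1}\frac{H(KR)}{K^bH(R)}>0\Big\}.$$

**Corollary 5.2.** For rotationally invariant noise, with or without a Brownian part, the rates are as follows.

| Large jumps | $\beta$ | $\lambda_0$ |
|---|---|---|
| $h(R)\asymp(\log R)^p$, $p\ge1$ (stable, log-normal) | $0$ | $0$ |
| $h(R)\asymp R^b$, $0<b<1$ (Weibull) | $b$ | $\min(b\eta,\kappa)$ |
| $h(R)\asymp R$ (tempered stable) | $1$ | $\min(\eta,\kappa)$ |
| $h(R)\gtrsim R\log R$ (bounded or Gaussian) | $1$ | $\min(\eta,\kappa)$ |

There is also a rotationally invariant noise with all exponential moments finite and $\beta=0$.

The last example shows that exponential decay is not characterized by any moment condition. Regular growth of the logarithmic tail matters as well.

**Phase transitions.** The rate is discontinuous at Brownian noise: any jump component, however small, lowers it from $2\eta$ to at most $\eta$.

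A second transition occurs at $\eta\beta=\kappa$. On the line, take positive exponential jumps of intensity $a$. Then $\pi$ is a Gamma law, $\beta=1$, and $\lambda_0=\min(\eta,a)$. Once $\eta$ exceeds $a$, further weight decay does not speed up forgetting.

**Comparison with existing works.** For stable noise, Theorem 4 of Gentil and Imbert (2008b) states that $c_0(t)\le e^{-\alpha\eta t}$. Its proof uses the Wu–Chafaï inequality with the arguments ordered as in (2). This is harmless for the quadratic entropy, whose Bregman divergence is symmetric. For relative entropy, our results give instead
$$c_F(t)=1\qquad\text{for all }t\ge0,\ \alpha\in(0,2),\ \sigma_1>0,\ \sigma_2\ge0,$$
and for every $F$ satisfying Assumption 3.2.

## 6. Conclusion

Weight decay erases entropy stored far from the origin at rate $\eta\beta$, and the noise erases entropy stored at fine scales at rate $\kappa$. The slower mechanism sets the exact rate.

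Our exponents are sharp, but the prefactors are not explicit and may depend on $d$. For non-convex losses we decide whether the rate is positive without determining its value. Finally, the absence of contraction for stable noise does not exclude time-uniform generalization bounds obtained by other methods.

# Appendix

**Organization.** Appendices A–D prove Proposition 4.1 and Theorems 4.2–4.4. Appendix E proves the results of Section 5, which are used in Appendix F to prove Theorem 4.5.

**Notations.** Rescaling time divides $F,Q,\nu,\kappa,\gamma_F,\lambda_F$ by $\eta$. It leaves $\pi_F$ and $\beta$ unchanged and alters $H$ by a bounded factor. We therefore take $\eta=1$. Positive constants $c,C$ may change from line to line.

Let $\varphi(v)=v\log v-v+1$. We use the entropy inequality $\int f\,d\rho\le\mathrm{KL}(\rho\|\mu)+\log\int e^fd\mu$ and its consequence
$$\mathrm{KL}(\rho\|\mu)\ge\rho(B)\log\frac1{\mu(B)}-\log2. \tag{8}$$

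## A. Proof of Proposition 4.1

A variable $X\sim\pi$ is the independent sum of a centered Gaussian and the process $\sigma_1L^\alpha$ at time $1/\alpha$. Let $g\in C_c^\infty(\mathbb R^d\setminus\{0\})$. By Taylor's formula, the Gaussian changes $\mathbb Eg(X/K)$ by $O(K^{-2})$. Self-similarity and the definition of the generator then give
$$K^\alpha\,\mathbb Eg(X/K)\longrightarrow\frac1\alpha\int g\,d\nu\qquad(K\to\infty).$$

Fix a nonzero $\chi\ge0$ in $C_c^\infty(\mathbb R^d\setminus\{0\})$. For $a>0$, set $f=1+a\chi$ and $v=f(\cdot/K)$. Since $\mathrm{Ent}_\pi(v)=\int\varphi(v)\,d\pi-\varphi(\int v\,d\pi)$ and the last term is $O(K^{-2\alpha})$,
$$K^\alpha\,\mathrm{Ent}_\pi(v)\longrightarrow\frac1\alpha\int\varphi(1+a\chi)\,d\nu.$$

The Fisher term is $O(K^{-2})$. By scaling, the Bregman integral equals $K^{-\alpha}\,\mathbb E\,\Gamma(X/K)$, where $\Gamma(y)=\int D(f(y),f(y+z))\,\nu(dz)$. The integrand is at most $C\min(1,|z|^2)$, so $\Gamma$ is bounded and continuous. Hence (2), with or without the Fisher term, would imply
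$$\frac1\alpha\int\varphi(1+a\chi)\,d\nu\le C\,\Gamma(0)=C\int(f-1-\log f)\,d\nu\le Ca\int\chi\,d\nu,$$
with $C$ independent of $a$. The left side grows like $a\log a$, a contradiction. ∎

## B. Proof of Theorem 4.2

Let $\Psi(u)=|u|\log(1+|u|)$. This function is even and convex, and
$$\Psi(u)\le u^2\le(1+|u|)\Psi(u),\qquad\Psi(au)\le a^2\Psi(u)\quad(a\ge1).$$
Moreover $\frac12\Psi(u)\le\varphi(1+u)\le2\Psi(u)$ for $u\ge-1$.

We may assume $\mathrm{KL}(\rho\|\mu)<\infty$. Put $u=d\rho/d\mu-1$ and $\mathcal I=\int\Psi(u)\,d\mu$. Then $\int u\,d\mu=0$ and $\int|u|\,d\mu\le2$. It suffices to bound $\int\Psi(d(\rho P)/d\mu-1)\,d\mu$ by $CA\varepsilon\log(1/\varepsilon)\,\mathcal I$.

**Step 1: truncating the kernel.** Let $k_x(y)$ be a jointly measurable $\mu$-density of the measure $P(x,\cdot)\wedge e^{\omega(x)/4}\mu$. The remainder $N(x,\cdot)=P(x,\cdot)-k_x\mu$ has mass $E_{\omega(x)/4}(x)\le5\varepsilon$. By invariance, $\mu N\le\mu$ and $\int k_x(y)\,\mu(dx)\le1$ for almost every $y$.

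Set $\delta_x=|k_x-1|$. Then
$$\delta_x\le e^{\omega(x)/4},\qquad\int\delta_x(y)\,\mu(dx)\le2,\qquad\int\delta_x\,d\mu\le2E_0(x)+5\varepsilon\le9\varepsilon\omega(x). \tag{9}$$

For $k\ge1$ we have $\varphi(k)=\int_0^\infty(k-e^\tau)_+\,d\tau$, as in the hockey-stick representation of relative entropy (Sason and Verdú, 2016). For $k<1$ we have $\Psi(k-1)\le|k-1|$. Also, (6) gives $E_\tau\le\min(1,2\varepsilon\omega/\tau)$ for $\tau\le\omega$. Therefore
$$\int\Psi(\delta_x)\,d\mu\le\int\delta_x\,d\mu+2\int_0^{\omega(x)/4}E_\tau(x)\,d\tau\le C\varepsilon\log(1/\varepsilon)\,\omega(x). \tag{10}$$

**Step 2: splitting the initial density.** Partition $\mathbb R^d$ into
$$A_1=\{\omega\le4\log(1/\varepsilon)\},\qquad A_2=\{|u|\le e^{\omega/4}\}\setminus A_1,\qquad A_3=(A_1\cup A_2)^c.$$
Let $f_0$ be the $\mu$-density of $(u\mu)N$, and let $f_i(y)=\int_{A_i}|u(x)|\,\delta_x(y)\,\mu(dx)$ for $i=1,2,3$. Since $\int u\,d\mu=0$,
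$$\Big|\frac{d(\rho P)}{d\mu}-1\Big|\le|f_0|+f_1+f_2+f_3.$$
The image of the right side under $\Psi$ is at most $4\sum_i\Psi(f_i)$.

**Step 3: the four terms.**

*The remainder.* Write $\mu N=m\mu$, with $m\le1$. Then $f_0/m$ is the conditional mean of $u(x)$ given $y$ under $\mu(dx)N(x,dy)$. By convexity and Jensen's inequality,
$$\int\Psi(f_0)\,d\mu\le\int m\,\Psi(f_0/m)\,d\mu\le5\varepsilon\,\mathcal I.$$

*The set $A_1$.* We follow the classical Dobrushin-coefficient argument (Cohen et al., 1998). Jensen's inequality for the subprobability $\frac12\delta_x(y)\mu(dx)$ gives $\Psi(f_1(y))\le2\int_{A_1}\Psi(u(x))\,\delta_x(y)\,\mu(dx)$. By (9),
$$\int\Psi(f_1)\,d\mu\le72\,\varepsilon\log(1/\varepsilon)\,\mathcal I.$$

*The set $A_2$.* By (9) and the Cauchy–Schwarz inequality, pointwise,
$$\Psi(f_2)\le f_2^2\le A\int_{A_2}u^2e^{-\omega/2}d\mu\le2A\int_{A_2}\Psi(u)\,e^{-\omega/4}d\mu\le2A\varepsilon\,\mathcal I.$$

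*The set $A_3$.* Jensen's inequality for the subprobability $\frac12|u|\mu$ gives $\Psi(f_3(y))\le2\int_{A_3}|u(x)|\,\Psi(\delta_x(y))\,\mu(dx)$. On $A_3$ we have $\omega\le4\log|u|$, so (10) yields
$$\int\Psi(f_3)\,d\mu\le C\varepsilon\log(1/\varepsilon)\int_{A_3}|u|\,\omega\,d\mu\le C\varepsilon\log(1/\varepsilon)\,\mathcal I.$$

Summing the four bounds proves the theorem. ∎

## C. Proof of Theorem 4.3

Put $r_F=r+2M$ and $U_F(x)=-\log\pi_F(B(x,r_F))$. By (3), for every $\varrho>0$ and $K\ge\max(1,2\varrho/r_F)$,
$$P^F_{\log K}\big(y,B(x/K,r_F)\big)\ge\tfrac12\qquad\text{for all }y\in B(x,\varrho). \tag{11}$$

### C.1 Properties of the index

**Lemma C.1.**

1. For each $b>0$, property (5) holds for $U_F$ if and only if it holds for $U$, whatever the choice of $r$.
2. If it holds, then $U_F(x)\ge c|x|^b$ for large $|x|$. Moreover, $\int e^{U_F/2}d\pi_F$, all moments of $\pi_F$, and $\sup_t\mathbb E|Z_t|$ are finite.
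3. We have $\beta\le1$.

*Proof.* (1) Start (3) from $\pi_F$ and let $t\to\infty$. This gives a coupling of $\pi_F$ and $\pi$ at distance at most $M$. Let $U',U''$ be any two of the functions in question. The coupling, (11) and invariance give $K_1\ge1$ such that $U'(x/K_1)\le U''(x)+\log2$ for all $x$, and the same with $U'$ and $U''$ exchanged. If $U''$ satisfies (5), then for large $K$,
$$U'(x/K)\le U''(K_1x/K)+\log2\le C\big(1+K^{-b}U''(x/K_1)\big)\le C\big(1+K^{-b}U'(x)\big).$$

(2) Let $C$ be the constant in (5) for $U_F$. Since $U_F\to\infty$ at infinity, there is $\varrho$ with $U_F\ge2C$ on the sphere of radius $\varrho$. Taking $K=|x|/\varrho\ge C$ gives $U_F(x)\ge(|x|/\varrho)^b$.

Partition $\mathbb R^d$ into congruent cubes $I$ of diameter less than $r$. For $x\in I$ we have $\pi_F(I)\le e^{-U_F(x)}$. Hence all moments are finite, and
$$\int e^{U_F/2}d\pi_F\le\sum_I\pi_F(I)^{1/2}<\infty.$$
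For the stationary process with $F=0$ we have $Z_t=W_t-e^{-t}W_0$, so $\mathbb E|Z_t|\le2\int|x|\,d\pi$.

(3) By differentiation of measures, there is $z\ne0$ with $\bar\nu(B(z,\delta))\ge c\delta^d$ for all small $\delta$. Write $X\sim\pi$ as the compound Poisson sum of its jumps larger than $|z|/2$, plus an independent variable $Y$. By (1), we may enlarge $r$ so that $\mathbb P(|Y|<r-1)>0$.

For large $k$, the probability of having exactly $k$ such jumps, all in $B(z,1/k)$, is at least $c(ck^{-d})^k/k!$. Thus $U(kz)\le Ck\log k$, and (2) forces $b\le1$. ∎

### C.2 The upper bound

Let $0<\lambda<\lambda_F$, so that $c_F(t)\le Ce^{-\lambda t}$. If $U_F(x)<\infty$, the law $\rho=\pi_F(\cdot\mid B(x,r_F))$ has relative entropy $U_F(x)$. By (8) and (11), for $K\ge2$,
$$\tfrac12U_F(x/K)-\log2\le\mathrm{KL}(\rho P^F_{\log K}\|\pi_F)\le CK^{-\lambda}U_F(x).$$
This is (5) for $U_F$, so $\lambda\le\beta$.

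### C.3 The lower bound

Let $0<\lambda<\min(\beta,\gamma_F)$. Let $C_0$ be the constant in (5) for $U_F$ and $b=\lambda$, and set $\omega=1+U_F/2$. We check (6) for $P=P_t^F$ and $\mu=\pi_F$, at each $x$ with $U_F(x)<\infty$.

By the triangle inequality, for all $u\ge0$,
$$\mathrm{TV}\big(P^F_u(y,\cdot),P^F_u(y',\cdot)\big)\le Ce^{-\lambda u}(1+|y-y'|). \tag{12}$$
Given $\tau\ge0$, choose $K\ge1$ and a law $\xi\le e^\tau\pi_F$ as follows.

- If $\tau\ge2C_0$, take $K=\max\{C_0,(2C_0U_F(x)/\tau)^{1/\lambda}\}$. Then (5) gives $U_F(x/K)\le\tau$, and we take $\xi=\pi_F(\cdot\mid B(x/K,r_F))$.
- If $\tau<2C_0$, take $K=1+|x|$ and $\xi=\pi_F$.

In both cases $K^\lambda\le C(1+\omega(x)/(1+\tau))$; the second case uses Lemma C.1(2). By (3) and the same lemma, $\xi$ and $P^F_{\log K}(x,\cdot)$ have first moments about $x/K$ that are bounded uniformly in $x$ and $\tau$.

If $K\le e^t$, put $u=t-\log K$. Invariance gives $\xi P^F_u\le e^\tau\pi_F$, so (12) yields
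$$E_\tau(x)\le\mathrm{TV}\big(P^F_t(x,\cdot),\xi P^F_u\big)\le Ce^{-\lambda t}K^\lambda.$$
If $K>e^t$, the same bound on $E_\tau(x)$ holds because $E_\tau\le1$.

Thus (6) holds with $\varepsilon=Ce^{-\lambda t}$. Theorem 4.2 gives $c_F(t)\le Cte^{-\lambda t}$ for large $t$, so $\lambda_F\ge\lambda$. ∎

## D. Proof of Theorem 4.4

### D.1 Part (a)

The map $\theta\mapsto\nu(\theta\cdot z\ne0)$ is lower semicontinuous by Fatou's lemma. It is positive on the unit sphere of $\ker Q$ by Assumption 3.1. Hence $\kappa>0$. By Theorem 4.3, it remains to show that $\gamma_0\ge\min(1,\kappa)$ and $\lambda_0\le\kappa$.

**Step 1: a smooth component.** We obtain smoothness from the jump times, an idea familiar from absolute continuity results (see Simon, 2011). Fix $0<\lambda<\lambda'<\kappa'<\kappa$ with $\lambda\le1$.

Every proper subspace $V$ containing $\operatorname{range}Q$ satisfies $\nu(V^c)\ge\kappa$. Hence $\{|z|>\delta\}\setminus V$ has finite $\nu$-mass exceeding $\kappa'$ for some $\delta=\delta(V)>0$. Start from $V=\operatorname{range}Q$, wait for a jump in this set, add it to $V$, and repeat. The time needed to reach $\mathbb R^d$ is stochastically dominated by a sum of $d$ independent exponential variables of rate $\kappa'$.

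We can therefore choose $T$ large, and then $\delta$ small, so that the jumps larger than $\delta$ in $[0,T]$, together with $\operatorname{range}Q$, span $\mathbb R^d$ with probability greater than $1-e^{-\lambda'T}$.

Condition on the number and the values $z_i$ of these jumps. Their times $t_i$ are independent and uniform on $[0,T]$. On the spanning event, select jumps forming a basis of a complement of $\operatorname{range}Q$. The Gaussian part of $Z_T$ plus the selected terms $e^{t_i-T}z_i$ has a density that is continuous on an open set and zero outside it. This density is lower semicontinuous, and the rest of $Z_T$ is conditionally independent.

By Fatou's lemma, convolution and mixing preserve lower semicontinuity. Approximating from below, we obtain $0\le g_0\in C_c^1$ with
$$\operatorname{Law}(Z_T)\ge g_0(z)\,dz,\qquad\int g_0=1-e^{-\lambda'T}. \tag{13}$$

**Step 2: the coupling rate.** Let $m=\lfloor t/T\rfloor$. Then $Z_t$ is the sum of $\sum_{j=0}^{m-1}e^{-jT}Z^{(j)}$ and an independent remainder, where the $Z^{(j)}$ are independent copies of $Z_T$. By (13), each copy can be drawn from $g_0/\int g_0$ with probability $1-e^{-\lambda'T}$.

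The first index at which this happens equals $j$ with probability at most $e^{-\lambda'jT}$. Given this event, a translation of length at most $e^{-t}$ changes the law of $Z_t$ in total variation by at most $\min(1,Ce^{jT-t})\le Ce^{\lambda(jT-t)}$. So for $|x-y|\le1$,
$$\mathrm{TV}\big(P^0_t(x,\cdot),P^0_t(y,\cdot)\big)\le e^{-\lambda'mT}+Ce^{-\lambda t}\sum_{j\ge0}e^{-(\lambda'-\lambda)jT}\le Ce^{-\lambda t}.$$
Hence $\gamma_0\ge\min(1,\kappa)$.

**Step 3: the obstruction at fine scales.** Take a unit vector $\theta\in\ker Q$ with $a=\nu(\theta\cdot z\ne0)<\infty$, and fix $t$. The process $\theta\cdot L$ is compound Poisson with drift, so $\theta\cdot Z_t$ equals a constant $z_t$ with probability at least $e^{-at}$.

By (13) and invariance, $\pi$ dominates a nonzero continuous density. Its projection $\pi_\theta$ on $\theta$ therefore dominates a positive multiple of Lebesgue measure on some open interval. By Lebesgue's differentiation theorem, this interval contains a point $y$ such that $\pi_\theta$ has a finite derivative at $e^{-t}y+z_t$.

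Let $\rho$ be $\pi$ conditioned on $|\theta\cdot x-y|<\delta$. Apply (8) to the slab $|\theta\cdot x-e^{-t}y-z_t|<\delta$. As $\delta\to0$,
$$\mathrm{KL}(\rho\|\pi)\le\log\tfrac1\delta+O(1),\qquad\mathrm{KL}(\rho P^0_t\|\pi)\ge e^{-at}\log\tfrac1\delta-O(1).$$
Thus $c_0(t)\ge e^{-at}$. Taking the infimum over $\theta$ gives $\lambda_0\le\kappa$. ∎

### D.2 Part (b)

By Theorem 4.3, it suffices to prove $\gamma_F>0$. We shift jumps as in the basic coupling (see Luo and Wang, 2019).

Split off from $L$ a compound Poisson process whose jumps are uniform on a ball of radius $2\delta$. Run two solutions with the same times for these jumps and the same remaining noise. Between these jumps, their difference $\Delta$ satisfies $\frac d{dt}|\Delta|\le-|\Delta|+2M$. At a jump, the two uniform variables can be coupled so that $|\Delta|$ decreases by $\min(\delta,|\Delta|)$ with probability at least $2^{-d}$. In any case $|\Delta|$ increases by at most $4\delta$.

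Suppose $|\Delta_0|\le2M+1$, and fix an integer $k>(4M+1)/\delta$. Use this coupling for the first $k$ jumps in $[0,1]$. Use identical jumps otherwise, and after the solutions meet. With a probability $p>0$ independent of the starting points, $k$ jumps occur and every attempt succeeds, in which case the solutions have met by time $1$.

In all cases $|\Delta_1|\le4M+1+4k\delta$. Hence $|\Delta|\le2M+1$ again at a deterministic time $t_0$. Repeating the construction, the solutions differ at time $jt_0$ with probability at most $(1-p)^j$. ∎

### D.3 Part (c)

By Theorem 4.3, it suffices to prove $\gamma_F\ge1$. Choose $g_1\in C_c^1$ with $0\le g_1\le g$ and $\int g_1=2$, and split off the compound Poisson process with this Lévy density. Condition on its jump times, and let $t-u$ be the last one before $t$.

Until that time, drive two solutions started at distance at most $1$ with identical noise. By convexity, their distance is then at most $e^{u-t}$. The last jump makes their laws $Ce^{u-t}$-close in total variation, and the subsequent evolution cannot increase this distance. Averaging over $u$ gives
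$$\mathrm{TV}\le e^{-2t}+C\int_0^t2e^{-2u}e^{u-t}\,du\le Ce^{-t}.\qquad∎$$

## E. Proofs of Section 5

### E.1 Proof of Proposition 5.1

The function $H$ is nondecreasing and at least $1$. Doubling $k$ shows that $H(2R)\le4H(R)$, so
$$H(R+R')\le4H(R)+4H(R'). \tag{14}$$
Fix $R_0\le1/2$ with $\nu(|z|>2R_0)>0$. Choosing $k=\lfloor R/R_0\rfloor+1$ gives $H(R)\le C(1+R)\log(e+R)$.

The measure $\bar\nu$ has density $c\,R^{-d}\,\nu(|z|>R)$ at distance $R$ from the origin. Write $X\sim\pi$ as $Y+\sum_{i=1}^NJ_i$, where the compound Poisson sum contains the jumps larger than $R_0/2$. We prove
$$\pi(B(x,1))\ge e^{-CH(|x|)},\qquad\mathbb E\,e^{cH(|X|)}<\infty. \tag{15}$$

**The lower bound.** The variable $Y$ is symmetric and infinitely divisible, hence a difference of two i.i.d. variables. So $\mathbb P(|Y|<1/2)>0$. For $|x|<R_0$, it suffices to require $N=0$.

For $|x|\ge R_0$, there is $k$ such that $R:=|x|/k\ge R_0$ and $k(\log k+h(R))\le CH(|x|)$. Indeed, if the optimal $k$ exceeds $|x|/R_0$, replace it by $\lfloor|x|/R_0\rfloor$ and use $h(2R_0)<\infty$.

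Let $\delta=R_0/(4k)$ and $B=B\big((R-\delta)x/|x|,\delta\big)$. This ball lies in $\{R_0/2<|z|<R\}$, so $\bar\nu(B)\ge ck^{-d}e^{-dh(R)}$. Any sum of $k$ points of $B$ is within $1/2$ of $x$. Hence
$$\pi(B(x,1))\ge c\,\bar\nu(B)^k/k!\ge e^{-CH(|x|)}.$$

**The exponential moment.** Since $Y$ has bounded jumps, $\mathbb Ee^{c|Y|\log(e+|Y|)}<\infty$ for small $c$ (Sato, 1999, Theorem 26.1). The moment assumption and the density of $\bar\nu$ give $\mathbb Ee^{ch(|J_1|)}<\infty$ for small $c$.

Suppose $N\ge1$, and set $\Sigma=\sum_i|J_i|$ and $a_i=\log N+h(|J_i|)$. The jumps with $|J_i|\ge\Sigma/(2N)$ contribute at least $\Sigma/2$. So one of them, say $J_j$, satisfies $a_j/|J_j|\le2\sum_ia_i/\Sigma$. Take $k=\lceil\Sigma/|J_j|\rceil$, which is at most $\min(2N,2\Sigma/|J_j|)$. Then
$$H(\Sigma)\le2ka_j\le8\sum_ia_i.$$
Thus $\mathbb Ee^{cH(\Sigma)}\le C\,\mathbb E[N^{8cN}C^N]$, which is finite for small $c$ because $N$ is Poisson. With (14), this proves (15).

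**Conclusion.** Markov's inequality, (14) and (15) give $1+U(x)\asymp H(|x|)$. Hence (5) is equivalent to $H(R)\le C(1+K^{-b}H(KR))$ for all $R$ and all $K\ge C$. Since $H$ increases to infinity, the additive constant can be absorbed for large $R$. Monotonicity handles bounded $R$ and bounded $K$. ∎

### E.2 Proof of Corollary 5.2

In the first row, $H\le h$ grows more slowly than every power, so $\beta=0$. In the second and third rows, $H(R)\asymp R^b$ for $R\ge1$, because $H\le h$ and $k(R/k)^b\ge R^b$ when $b\le1$.

For the fourth row, let $K,R\ge1$ and let $k$ be optimal for $H(KR)$.

- If $k\ge K$, using $\lceil k/K\rceil$ jumps gives $H(R)\le2H(KR)/K$.
- If $k<K$, then $H(KR)\ge k\,h(KR/k)\ge cKR\log(e+R)\ge cKH(R)$.

So $\beta=1$. The rates now follow from Theorem 4.4(a).

For the last assertion, let $\nu$ put mass $e^{-a_j}$ uniformly on the sphere of radius $R_j$, where $a_j=R_j\sqrt{\log R_j}$. Let the radii grow so fast that $k_j=R_j/(jR_{j-1})$ satisfies $k_j\log k_j\ge a_j$. All exponential moments are finite, and $h\asymp a_j$ on $[R_{j-1},R_j)$.

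If $k\le k_j$, then $h(R_j/(jk))\ge ca_j$. If $k>k_j$, then $k\log k\ge a_j$. Therefore
$$H(R_j/j)\ge ca_j,\qquad H(R_j/2)\le h(R_j/2)\le Ca_j.$$
The ratio of the two arguments tends to infinity, so $\beta=0$. ∎

## F. Proof of Theorem 4.5

Failure for $\lambda>\beta$ follows from Theorem 4.3 with $F=0$. Now fix $0<\lambda<b<\beta$.

By Lemma C.1, $\pi$ has all moments. Hence so do the large jumps of $\bar\nu$ (Sato, 1999, Theorem 25.3) and of $\nu$, and Proposition 5.1 applies. Put $\omega(x)=H(|x|)$ and $P=P^0_t$, with $t\ge1$. Constants are independent of $t$ unless indicated.

**Step 1: a Harnack-type bound.** We use four facts.

- The density of $\pi$ is at least $e^{-C\omega}$. To see this, apply (15) to the noise without its Brownian part, then convolve with the Gaussian.
- The density of $Z_t$ is bounded by $C$, because of its Gaussian part.
- We have $\mathbb Ee^{c\omega(Z_t)}\le C$. This follows from (14), (15) and the identity $Z_t=W_t-e^{-t}W_0$ at stationarity.
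- We have $\omega(e^{-t}x)\le C(1+e^{-bt}\omega(x))$, by Proposition 5.1.

For $f\ge0$, $Y=e^{-t}x+Z_t$ and a large fixed $q$, Hölder's inequality and (14) give
$$(Pf(x))^q\le\mathbb E\big[f(Y)^qe^{-C\omega(Y)}\big]\,\big(\mathbb Ee^{C\omega(Y)/(q-1)}\big)^{q-1}\le e^{m(x)}\int f^q\,d\pi, \tag{16}$$
where $m=C(1+e^{-bt}\omega)$. Combining such a bound with exponential integrability is an idea of F.-Y. Wang (1997).

**Step 2: one block of time.** Let $\rho=\rho_0$ have finite relative entropy, and put $\mathcal D=\mathrm{KL}(\rho P\|\pi)$. Since $\kappa=\infty$, Theorem 4.4(a) gives $\mathcal D\le Ce^{-bt}\,\mathrm{KL}(\rho\|\pi)$. Girsanov's theorem for the Brownian part gives
$$\mathcal E:=\int\mathrm{KL}\big(P_t^F(x,\cdot)\,\|\,P(x,\cdot)\big)\,\rho(dx)\le C\int_0^t\mathbb E|\nabla F(W_u)|^2\,du.$$

Set $v=d(\rho P)/d\pi$, $g=\log\frac{1+v}2$ and $\psi(u)=e^u-1-u$. Then $\log v\le2g$, $g\ge-\log2$ and $\int e^gd\pi=1$. The entropy inequality gives $\int Pg\,d\rho\le\mathcal D$. Comparing the two sides at $v=0,1,\infty$ shows that $\psi(|g|)\le C\varphi(v)$, so $\int\psi(|g|)\,d\pi\le C\mathcal D$.

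For $p\ge q$, let $f=p\log Pe^{g/p}-Pg\ge0$. By convexity, $\mathrm{KL}(\rho_t\|\rho P)\le\mathcal E$. Applying the entropy inequality to $g/p$ for each starting point, we get
$$\mathrm{KL}(\rho_t\|\pi)\le\mathcal E+2\int g\,d\rho_t\le(1+2p)\,\mathcal E+2\mathcal D+2\int f\,d\rho. \tag{17}$$

Jensen's inequality and (16) give $f\le m+\log2$. The inequality $\log y\le y-1$ gives
$$f\le p\,P\psi(g/p)\le\frac{q^2}p\,P\psi(|g|/q).$$
We also have $\psi(u)^q\le C\psi(qu)$ for $u\ge0$. Invariance and (16) therefore yield
$$\int f\,d\pi\le C\mathcal D/p,\qquad f^q\le Ce^m\,\mathcal D/p.$$

Let $a=C_1e^{-bt}$. By (15), we can choose $C_1$ independent of $t$ so that $e^{2m/a}$ is $\pi$-integrable. Take $t$ large enough that $a\le1$. The entropy inequality and the bound $e^u-1\le2u+u^qe^u$ for $u\ge0$ give
$$\int f\,d\rho\le a\,\mathrm{KL}(\rho\|\pi)+a\int(e^{f/a}-1)\,d\pi\le a\,\mathrm{KL}(\rho\|\pi)+C_t\,\mathcal D/p,$$
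where $C_t$ does not depend on $p$ or $\rho$. With $p=\max(q,C_t)$, inequality (17) becomes
$$\mathrm{KL}(\rho_t\|\pi)\le Ce^{-bt}\,\mathrm{KL}(\rho_0\|\pi)+C_t'\int_0^t\mathbb E|\nabla F(W_u)|^2\,du. \tag{18}$$

**Step 3: iteration.** Fix $t$ so large that $Ce^{-bt}\le e^{-\lambda t}$, and write $T=T_0+jt$ with $0\le T_0<t$. On $[0,T_0]$, compare the path law with that of the stationary process with $F=0$. The chain rule, Girsanov's theorem and data processing give
$$\mathrm{KL}(\rho_{T_0}\|\pi)\le\mathrm{KL}(\rho_0\|\pi)+C\int_0^{T_0}\mathbb E|\nabla F(W_u)|^2\,du.$$
Applying (18) on each of the remaining $j$ blocks proves (7). ∎
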